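# Exact Bandlimited Extension of Laplace–Beltrami Eigenfunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Coifman and Lafon showed that an eigenfunction of frequency $\nu$ on a closed submanifold has an extension that is approximately bandlimited, with a band $C\nu$ whose constant depends on the accuracy and on the geometry. We ask whether the approximation can be removed. We show that every closed real-analytic submanifold of $\mathbb R^n$ has arbitrarily small isometric deformations in $\mathbb R^{14n}$ on which every eigenfunction is exactly the restriction of a bandlimited function. On the deformed manifold, the extension has energy of optimal order with band $(1+\eta)\nu$, for each $\eta>0$, and polynomial energy with band $\nu-\nu^{1/3}$. The exponent $1/3$ cannot be increased on any closed smooth submanifold, and the deformation is necessary already for an ellipse. A closed smooth Riemannian manifold has an isometric embedding with exact extensions of optimal energy if and only if it is real analytic.

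*Key words:* geometric harmonics, intrinsic and extrinsic bandwidth, isometric embedding, Grauert tube, Paley–Wiener space

## 1 Introduction

A function on a submanifold $X$ of Euclidean space can be analyzed with the eigenfunctions of the Laplace–Beltrami operator, or it can be extended off $X$ and analyzed with plane waves. The geometric harmonics of Coifman and Lafon [4] connect the two descriptions. The central estimate [4, Proposition 11] concerns an eigenfunction of frequency $\nu$. It provides an extension lying within relative $L^2$ distance $\varepsilon$ of a function of band $C\nu$, where $C$ depends on $\varepsilon$ and $X$. The bandlimited function itself need not take the prescribed values on $X$. Likewise, the extension algorithm of [4] first discards the components of the data that belong to small eigenvalues of the kernel.

In this paper we study the case $\varepsilon=0$. Symmetry supplies some examples. On a sphere, or on a compact homogeneous space embedded equivariantly as in [12], eigenfunctions are restrictions of polynomials, and multiplication by a suitable radial function makes these bandlimited. For kernels of finite smoothness, Fuselier and Wright [7] identified the restrictions of the native space to any closed smooth submanifold with a Sobolev space, which contains all eigenfunctions. Bandlimited functions are entire, and their behavior is different: we shall see that on a non-circular ellipse no nonconstant eigenfunction is the restriction of one. We know of no earlier exact extension theorem covering general analytic metrics, or even closed hyperbolic surfaces.

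We show that for real-analytic manifolds the obstruction can always be removed by changing the embedding. A closed analytic $d$-dimensional submanifold of $\mathbb R^n$ can be bent in $\mathbb R^N$, $N=14n$, isometrically and as slightly as we please, so that all of its eigenfunctions extend exactly, with any positive band. At band $B\ge\max(1,(1+\eta)\nu)$, the extension of a normalized eigenfunction has energy $O(B^{d-N})$, the least possible order, and is concentrated within distance $O(1/B)$ of the manifold. Thus, on the bent manifold, the estimate of [4] holds with $\varepsilon=0$ and any constant $C>1$ when frequencies are measured in radians. As a by-product, every closed analytic Riemannian manifold has an isometric embedding under which each eigenfunction is the restriction of a bounded Euclidean eigenfunction with the same eigenvalue.

We complement the construction with lower bounds on the band, on the energy and on the regularity that is needed. These lead to a characterization of analytic metrics. For a different spectral characterization of analyticity, through triple products of eigenfunctions, see [9].

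The idea is as follows. All eigenfunctions continue holomorphically to one thin complex neighborhood of the manifold [3, 15]. We bend the manifold so that the boundary of such a neighborhood is sent to infinity. The neighborhood becomes a closed submanifold of $\mathbb C^N$, from which functions can be extended with control of their growth.

Several ingredients have precedents. The curve used for the bending is equivalent to a holomorphic null curve with a coordinate confined to a strip. Proper null curves with a bounded coordinate were constructed by Alarcón and Forstnerič [1]. We also need real symmetry and growth bounds, and we obtain them from lacunary series, as in Ramey and Ullrich [14], and from Fejér–Riesz factorization. Extension with growth conditions follows the approach of Berenstein and Taylor [2], with Demailly's form [5] of the Ohsawa–Takegoshi theorem as the tool.

Section 2 states the main theorem and its consequences. Section 3 constructs the embedding, and Section 4 constructs the extensions. Section 5 contains the lower bounds and counterexamples.

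## 2 Exact extensions

### 2.1 Energy

Throughout, *closed manifold* means a compact connected manifold without boundary, of dimension $d\ge1$. Let $X\subset\mathbb R^N$ be a closed smooth submanifold. We write $\|\cdot\|_X$ for the norm of $L^2(X)$ and $\|\cdot\|$ for that of $L^2(\mathbb R^N)$. Let $\{\phi_j\}$ be a real orthonormal basis with $\Delta\phi_j=\nu_j^2\phi_j$, $\nu_j\ge0$, and put

$$\mathcal V_\nu=\operatorname{Span}\{\phi_j:\nu_j\le\nu\},\qquad \mathcal H_B=\{F\in L^2(\mathbb R^N):\widehat F(\xi)=0\text{ for }|\xi|>B\}.$$

Here $\widehat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$. Elements of $\mathcal H_B$ are entire, and

$$|F(z)|\le CB^{N/2}\|F\|\,e^{B|\operatorname{Im}z|}.\tag{1}$$

Since $X$ is a null set, closeness in $L^2(\mathbb R^N)$ alone does not constrain values on $X$. We therefore measure extensions as follows.

**Definition 1 (Extension energy).** *For a function $f$ on $X$, let*

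$$\mathcal E_B(f)=\inf\{\|F\|^2:F\in\mathcal H_B,\ F=f\text{ on }X\},$$

*with $\mathcal E_B(f)=\infty$ if there is no such $F$.*

**Lemma 2.** *Let $Y$ be a compact subset of a smooth $m$-dimensional submanifold of $\mathbb R^N$. For $B\ge1$ and $F\in\mathcal H_B$,*

$$\int_Y|F|^2\le C_YB^{N-m}\|F\|^2.$$

*In particular, $\mathcal E_B(f)\ge cB^{d-N}\|f\|_X^2$.*

**PROOF.** Take a Schwartz function $k$ with $\widehat k=1$ on the unit ball, and let $k_B=B^Nk(B\,\cdot)$. Then $F=F*k_B$, so $|F|^2\le C|F|^2*|k_B|$. Integrate over $Y$ and use $\int_Y|k_B(x-y)|\,dx\le C_YB^{N-m}$. □

### 2.2 Main theorem

**Theorem 3.** *Let $X_0\subset\mathbb R^n$ be a closed real-analytic submanifold of dimension $d$, and let $N=14n$. There are real-analytic isometric embeddings $\Phi:X_0\to\mathbb R^N$, arbitrarily close to the inclusion in $C^\infty$, such that on $X=\Phi(X_0)$ the following hold for all $\nu\ge0$ and all $f\in\mathcal V_\nu$ with $\|f\|_X=1$.*

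*(a) $\mathcal E_B(f)<\infty$ for every $B>0$.*

*(b) If $\nu\ge8$ and $B\ge\nu-\nu^{1/3}$, then $\mathcal E_B(f)\le C\nu^A$.*

*(c) If $\eta>0$ and $B\ge\max(1,(1+\eta)\nu)$, there is $F\in\mathcal H_B$, equal to $f$ on $X$, such that*

$$\|F\|^2\le C_\eta B^{d-N},\qquad \int_{\operatorname{dist}(x,X)\ge T/B}|F|^2dx\le C_{\eta,m}T^{-m}B^{d-N}$$

*for all $m\ge0$ and $1\le T\le B$.*

*The constants $A,C,C_\eta,C_{\eta,m}$ may depend on $\Phi$, but not on $f,\nu,B,T$.*

The proof occupies Sections 3 and 4.

### 2.3 Consequences

Every closed real-analytic Riemannian manifold has a real-analytic isometric embedding in some $\mathbb R^n$ [8, 13]. Theorem 3 therefore applies to all of them.

**Corollary 4.** *Every closed real-analytic Riemannian manifold has a real-analytic isometric embedding in a Euclidean space under which each $\phi_j$ is the restriction of a bounded global solution of $\sum_i\partial_i^2u+\nu_j^2u=0$.*

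**PROOF.** The case $\nu_j=0$ is trivial. Otherwise, take an extension $F\in\mathcal H_{\nu_j}$ from (a), view $X$ inside $\mathbb R^N\times\{0\}$, and set

$$u(x,t)=(2\pi)^{-N}\int_{|\xi|\le\nu_j}\widehat F(\xi)e^{i\xi\cdot x}\cos\Big(t\sqrt{\nu_j^2-|\xi|^2}\Big)d\xi.\qquad\square$$

**Corollary 5.** *A closed smooth Riemannian manifold has a smooth isometric embedding in some $\mathbb R^N$ with property (c) if and only if it is isometric to a real-analytic Riemannian manifold.*

**PROOF.** Sufficiency is Theorem 3. Conversely, (c) gives $\mathcal E_B(1)=O(B^{d-N})$, and Proposition 12 below then shows that $X$ is an analytic submanifold. □

We now return to the algorithm of [4]. Let $(\lambda_k,\psi_k)$, with $\lambda_0\ge\lambda_1\ge\cdots$, be the normalized eigenpairs on $L^2(X)$ of the reproducing kernel of $\mathcal H_B$. Let $\Psi_k\in\mathcal H_B$ be the Nyström extension of $\psi_k$, that is, the $k$-th geometric harmonic. The algorithm forms

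$$\mathbf P_\delta f=\sum_{\lambda_k\ge\delta\lambda_0}\langle f,\psi_k\rangle_X\psi_k,\qquad \mathbf E_\delta f=\sum_{\lambda_k\ge\delta\lambda_0}\langle f,\psi_k\rangle_X\Psi_k.$$

On all of $L^2(X)$, the norm of $\mathbf E_\delta$ blows up as $\delta\to0$. On intrinsically bandlimited functions of the bent manifold it stays bounded.

**Corollary 6.** *In the situation of Theorem 3(c), for every $\delta>0$,*

$$\|f-\mathbf P_\delta f\|_X^2\le C_\eta\delta,\qquad\|\mathbf E_\delta f\|^2\le C_\eta B^{d-N}.$$

**PROOF.** The functions $\sqrt{\lambda_k}\,\Psi_k$ are orthonormal, and $\langle F,\psi_k\rangle_X=\lambda_k\langle F,\Psi_k\rangle$ for $F\in\mathcal H_B$. Bessel's inequality gives $\sum_k\lambda_k^{-1}|\langle f,\psi_k\rangle_X|^2\le\mathcal E_B(f)$. The two quantities are thus at most $\delta\lambda_0\mathcal E_B(f)$ and $\mathcal E_B(f)$. Finally, $\lambda_0\le CB^{N-d}$ by Lemma 2. □

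## 3 Construction of the embedding

On $\mathbb C^m$ we write $z\cdot w=\sum z_iw_i$ for the bilinear product and $|z|$ for the Hermitian norm.

### 3.1 A unit-speed curve

**Lemma 7.** *Let $0<\tau\le1$ and $S=\{t\in\mathbb C:|\operatorname{Im}t|<\tau\}$. There is a holomorphic map $\beta:S\to\mathbb C^6$, real on $\mathbb R$, such that $\beta'\cdot\beta'=1$ and*

$$\frac1{\tau-|\operatorname{Im}t|}\le C(1+|\operatorname{Im}\beta(t)|),\qquad|\beta'(t)|\le C(1+|\operatorname{Im}\beta(t)|)^2.\tag{2}$$

**PROOF.** For $g$ holomorphic on $S$, put

$$g^*(t)=\overline{g(\bar t)},\qquad[g]=\Big(\frac{g+g^*}2,\frac{g-g^*}{2i}\Big).$$

The pair $[g]$ is real on $\mathbb R$, and

$$[g]'\cdot[g]'=g'(g')^*,\qquad|\operatorname{Im}[g](t)|=\tfrac12|g(t)-g(\bar t)|.\tag{3}$$

For $\ell=0,1$, define

$$u_\ell(t)=\sum_{j\ge0,\ j\equiv\ell\ (\mathrm{mod}\ 2)}10^j\exp\big(10^j(it-\tau)\big).$$

These functions and their derivatives are bounded for $\operatorname{Im}t\ge0$. By symmetry it suffices to prove (2) in the lower half of $S$, where we put $\delta=\tau+\operatorname{Im}t$. There,

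$$|u_\ell'|\le\sum_j10^{2j}e^{-10^j\delta}\le C\delta^{-2}.$$

Let $j$ be the largest integer with $10^j\delta\le1$, and let $\ell$ have the parity of $j$. The $j$-th term of $u_\ell$ has modulus at least $10^j/e$. The earlier terms contribute at most $10^j/99$. The later terms contribute at most $10^j\sum_{i\ge1}10^{2i}\exp(-10^{2i-1})\le10^j/99$. Hence

$$\max(|u_0(t)|,|u_1(t)|)\ge\frac1{30\delta}.\tag{4}$$

It remains to normalize the speed. The function $w=\sum_\ell u_\ell'(u_\ell')^*$ is $2\pi$-periodic, nonnegative on $\mathbb R$, and $O(\delta^{-2})$. Choose $a>0$ with $a^2w<1$ on $\mathbb R$, and expand $\log(1-a^2w)=\sum_{m\in\mathbb Z}c_me^{imt}$. The coefficients decay exponentially. Therefore

$$p(t)=\exp\Big(\frac{c_0}2+\sum_{m\ge1}c_me^{imt}\Big)$$

is holomorphic near the closed upper half-plane, where $p$ and $1/p$ are bounded, and $pp^*=1-a^2w$ near $\mathbb R$. The formula $p=(1-a^2w)/p^*$ continues $p$ to the lower half of $S$, with $|p|\le C\delta^{-2}$.

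Let $P$ be a primitive of $p$ on $S$, and set

$$\beta=(a[u_0],a[u_1],[P]).$$

By (3), $\beta'\cdot\beta'=a^2w+pp^*=1$. By (3) and (4), $|\operatorname{Im}\beta|\ge c/\delta-C$. Since $|\beta'|\le C\delta^{-2}$, we obtain (2). □

### 3.2 The complexified manifold

We recall some facts about Grauert tubes [15, Section 1]. For small $\rho_0>0$, the map $(x,v)\mapsto\exp_x(iv)$, $|v|\le\rho_0$, parametrizes a neighborhood of $X_0$ in its complexification in $\mathbb C^n$. Put $\rho(\exp_x(iv))=|v|$. Each unit-speed geodesic $\gamma$ continues holomorphically to $|\operatorname{Im}t|\le\rho_0$, and $\rho(\gamma(t))=|\operatorname{Im}t|$.

If $\rho_0$ is small enough, every $\phi_j$ continues holomorphically to this tube, with modulus at most $C(1+\nu_j)^{d+1}e^{\rho_0\nu_j}$; see [3] and [15, Corollary 3 and (7)]. The dimension of $\mathcal V_\nu$ and the sup norms of its unit vectors on $X_0$ grow at most polynomially in $\nu$. The three-lines theorem along complexified geodesics therefore gives

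$$|f(\zeta)|\le C(1+\nu)^{A_0}e^{\nu\rho(\zeta)}\qquad(f\in\mathcal V_\nu,\ \|f\|_{X_0}=1).\tag{5}$$

Let $U=\{\zeta\in\mathbb C^n:\operatorname{dist}(\zeta,X_0)<r_0\}$, with $r_0<1$ small. The nearest-point projection onto $X_0$ continues to a holomorphic retraction $\pi$ near $\overline U$. Its fixed set

$$X_{\mathbb C}=\{\zeta\in U:\pi(\zeta)=\zeta\}$$

is a complex $d$-dimensional manifold of finite volume. It is a neighborhood of $X_0$ in the Grauert tube, and $\rho(\zeta)\le2|\operatorname{Im}\zeta|$ on it.

### 3.3 The bending

Let $K=7n$. We choose three parameters in order: first $R\ge1$ large, with $U\subset\{|\zeta|<R\}$; then $\tau$ small; then $\epsilon$ small. With $S$ and $\beta$ as in Lemma 7, define $\Sigma:S^n\to\mathbb C^K$ and $W:\mathbb C^K\to\mathbb C^{2K}=\mathbb C^N$ by

$$\Sigma(\zeta)=\big(\sqrt{1-\epsilon^2}\,\zeta,\ \epsilon\beta(\zeta_1),\dots,\epsilon\beta(\zeta_n)\big),$$

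$$W(\sigma)=\big(R\cos(\sigma_i/R),\,R\sin(\sigma_i/R)\big)_{i=1}^K.$$

Set

$$\Phi=W\circ\Sigma,\qquad D=X_{\mathbb C}\cap S^n.$$

On real points both $\Sigma$ and $W$ preserve the lengths of tangent vectors. The choice of $R$ makes $\Phi$ injective on $X_0$, so $\Phi$ is an analytic isometric embedding. Its image $X$ lies on the sphere of radius $R\sqrt K$.

As $R\to\infty$, $W-W(0)$ tends to a linear isometry, with all derivatives, on bounded sets. As $\epsilon\to0$, $\Sigma|_{X_0}$ tends to the inclusion in $C^\infty$. Up to a rigid motion, which does not affect (a)–(c), $\Phi$ is thus as close to the inclusion as we wish.

For real $\zeta\in U$ we have $|\zeta-\pi(\zeta)|=\operatorname{dist}(\zeta,X_0)$. We may therefore take $\tau$ so small that

$$\zeta\in U\cap S^n,\quad|\zeta-\pi(\zeta)|\le r_0/4\quad\Longrightarrow\quad\operatorname{dist}(\zeta,X_0)\le r_0/2.\tag{6}$$

The next lemma compares the intrinsic growth (5) with the extrinsic growth (1).

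**Lemma 8.** *For $\tau$ and then $\epsilon$ small enough, there is $c>0$ such that*

$$|\operatorname{Im}\Phi|\ge\rho+c\rho^3\quad\text{on }D.$$

**PROOF.** An analytic curve $\gamma$ of unit speed satisfies $\gamma'\cdot\gamma'''=-\gamma''\cdot\gamma''$. Hence

$$|\operatorname{Im}\gamma(i\rho)|^2=\rho^2+\tfrac13|\gamma''(0)|^2\rho^4+O(\rho^6).$$

Applied to the geodesics of $X_0$, this gives $|\operatorname{Im}\zeta|^2\ge\rho^2-C_0\rho^6$ on $X_{\mathbb C}$, where $C_0$ depends only on $X_0$. Since $\rho\le2\sqrt n\,\tau$ on $D$, we can fix $\tau$ so that, on $D$,

$$\rho\le1,\qquad(C_0+1)\rho^2\le\frac1{24KR^2}.$$

The images of geodesics under $\zeta\mapsto(\beta(\zeta_1),\dots,\beta(\zeta_n))$ also have unit speed. Thus $\sum_i|\operatorname{Im}\beta(\zeta_i)|^2\ge\rho^2-C_1\rho^6$ for small $\rho$, and on all of $D$ after enlarging $C_1$. Take $\epsilon^2C_1\le1$. Then $y=\operatorname{Im}\Sigma(\zeta)$ satisfies

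$$|y|^2\ge\rho^2-\frac{\rho^4}{24KR^2}\ge\frac{\rho^2}2.$$

Consequently,

$$|\operatorname{Im}\Phi|^2=\sum_iR^2\sinh^2(y_i/R)\ge|y|^2+\frac{|y|^4}{3KR^2}\ge\rho^2+\frac{\rho^4}{24KR^2}.$$

As $\rho\le1$, the claim follows. □

From now on the parameters are fixed, and constants may depend on them.

## 4 Extension

### 4.1 Interpolation from the complexified manifold

**Proposition 9.** *For every $b>0$ there is $C_b$ with the following property. Let $B\ge0$, and let $g$ be holomorphic on $D$ with $|g|\le e^{B|\operatorname{Im}\Phi|}$. Then there is $F\in\mathcal H_{B+b}$ such that*

$$F\circ\Phi=g\ \text{ on }X_0,\qquad\|F\|\le C_b(1+B)^N.$$

**PROOF.** We apply the $L^2$ extension theorem of Appendix A twice, and then use a multiplier. Put

$$\ell_B(z)=(1+B^2|\operatorname{Im}z|^2)^{1/2}.$$

This function is smooth and convex, and lies between $B|\operatorname{Im}z|$ and $B|\operatorname{Im}z|+1$. No constant below depends on $B$ or $g$.

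*Step 1: extension to a complex torus.* Let $Z=\mathbb C^K/2\pi R\,\mathbb Z^K$ with its flat metric, and write $y=\operatorname{Im}\sigma$ for $\sigma\in Z$. The map

$$(\zeta,w)\mapsto\Sigma(\zeta)+(0,w),\qquad\zeta\in U\cap S^n,\quad w\in\mathbb C^{6n},\ |w|<1,$$

is a biholomorphism onto an open set $\Omega\subset Z$. On $\Omega$ define the holomorphic map

$$s=(\zeta-\pi(\zeta),\,w).$$

Its zero set is $Y=\Sigma(D)$, which has codimension $r=K-d$.

We claim that $\{|s|\le r_0/4\}$ is closed in $Z$. Along a sequence in this set that converges in $Z$, the quantities $\operatorname{Im}\beta(\zeta_i)$ are bounded. By (2), $\zeta$ stays away from $\partial S^n$. By (6), it stays away from $\partial U$. The limit therefore lies in $\Omega$, which proves the claim. In particular, $Y$ is closed in $Z$.

By (2), $|d\Sigma|+|ds|\le C(1+|y|)^2$ on $\Omega$. At a point of $Y$, write a vector as $v=d\Sigma(v')+(0,v'')$, so that $ds(v)=(v'-d\pi(v'),v'')$. The vector $d\Sigma(d\pi(v'))$ is tangent to $Y$, and it differs from $v$ by at most $C(1+|y|)^2|ds(v)|$. Hence

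$$|ds(v)|\ge c(1+|y|)^{-2}|v|\qquad\text{for }v\text{ normal to }Y.\tag{7}$$

Choose a function $\Theta_0\le0$ on $\mathbb C^K$, smooth off the origin, equal to $r\log|s|^2$ near $s=0$, and constant for $|s|\ge r_0/8$. Its Levi form is bounded below. By the claim, $\Theta_0\circ s$ extends by this constant to a function $\Theta_1$ on $Z$ that is smooth off $Y$. The Levi form of $\Theta_1$ is at least $-C(1+|y|^2)^2$ times the flat metric, whereas that of $(1+|y|^2)^3$ is at least $c(1+|y|^2)^2$ times the flat metric. So, for a large constant $\Lambda$, the weight

$$\omega_1=2\,\ell_B\circ W+\Lambda(1+|y|^2)^3$$

makes $\omega_1+a\Theta_1$ plurisubharmonic for $1\le a\le2$.

Regard $g$ as a function on $Y$. The volume element of $Y$ is at most $C(1+|y|)^{4d}$ times that of $D$. Theorem 15 and (7) give a holomorphic extension $H$ of $g$ to $Z$ with

$$\int_Z|H|^2e^{-\omega_1}\le C\int_D(1+|y|)^{4r+4d}e^{-\Lambda(1+|y|^2)^3}\le C.$$

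*Step 2: extension to $\mathbb C^N$.* The map $W$ identifies $Z$ with $\{q=0\}\subset\mathbb C^N$, where

$$q_i(z)=z_{2i-1}^2+z_{2i}^2-R^2,\qquad1\le i\le K.$$

On this set, $|dq(v)|\ge2R|v|$ for normal vectors $v$. Put

$$\Theta_2=K\log\frac{|q|^2}{1+|q|^2},\qquad\omega_2=2\ell_B+(1+|z|^2)^{1/4}+2K\log(1+|q|^2).$$

Then $\omega_2+a\Theta_2$ is plurisubharmonic for $1\le a\le2$.

For $z=W(\sigma)$ we have $|y|\le C\log(2+|z|)$, and the volume Jacobian of $W$ is at most $|z|^{2K}$. The term $(1+|z|^2)^{1/4}$ dominates every power of $\log(2+|z|)$, so $e^{-\omega_2}dV_{\{q=0\}}\le Ce^{-\omega_1}dV_Z$. Theorem 15 yields an entire function $F_1$ with

$$F_1\circ W=H,\qquad\int_{\mathbb C^N}|F_1|^2e^{-\omega_2}\le C.$$

The mean value inequality on balls of radius $1/(1+B)$ then gives

$$|F_1(z)|\le C(1+B)^N\exp\big(B|\operatorname{Im}z|+|z|^{1/2}\big).$$

*Step 3: decay on $\mathbb R^N$.* We use a radial version of Ingham's product [10]. With $\operatorname{sinc}t=\sin t/t$, let

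$$M(z)=\prod_{j\ge1}\operatorname{sinc}\big(\alpha j^{-3/2}\sqrt{z\cdot z}\big),\qquad0<\alpha<\min\Big(\frac b3,\frac\pi{R\sqrt K}\Big).$$

This function is entire. Since $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$, we have $|M(z)|\le e^{b|\operatorname{Im}z|}$. For real $x$, each factor with $j\le(\alpha|x|/e)^{2/3}$ has modulus at most $1/e$, so $|M(x)|\le C\exp(-c|x|^{2/3})$.

Because $X$ lies on the sphere of radius $R\sqrt K$, $M$ equals a constant $M_0>0$ on $X$. Thus $F=MF_1/M_0$ has the required values and norm. It is bounded on $\mathbb R^N$, so the Phragmén–Lindelöf principle gives $|F(z)|\le\|F\|_\infty e^{(B+b)|\operatorname{Im}z|}$. By the Paley–Wiener theorem, $F\in\mathcal H_{B+b}$. □

### 4.2 Approximate extension with optimal energy

Proposition 9 loses a power of $B$. To avoid this loss, we shall apply it only to a rapidly decaying remainder.

**Lemma 10.** *Let $X\subset\mathbb R^N$ be a closed smooth submanifold, and let $a>1$. Suppose $f\in\mathcal V_\nu$, $\|f\|_X=1$ and $B\ge\max(1,a\nu)$. Then there is $G\in\mathcal H_B$ such that, for all $m,T\ge0$,*

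$$\sup_X|G-f|\le C_mB^{-m},\qquad\int_{\operatorname{dist}(x,X)\ge T/B}|G|^2\le C_m(1+T)^{-m}B^{d-N}.$$

*The constants depend only on $X$, $a$ and $m$.*

**PROOF.** Let $h=1/B$. Choose $k$ with $\widehat k$ smooth, radial, positive on the open unit ball and zero outside it. For $u\in L^2(X)$ define

$$\mathbf K_hu(x)=h^{-d}\int_Xk\Big(\frac{x-x'}h\Big)u(x')\,dx'.$$

Then $\mathbf K_hu\in\mathcal H_B$. The absolute value of the kernel has integral $O(1)$ in $x'$. Its integral in $x$ over $\{\operatorname{dist}(x,X)\ge Th\}$ is $O(h^{N-d}(1+T)^{-m})$. By Schur's test, $G=\mathbf K_hu$ satisfies the second estimate whenever $\|u\|_X\le C$.

Let $\mathbf T_hu$ be the restriction of $\mathbf K_hu$ to $X$. Off the diagonal its kernel is $O(h^\infty)$, with all derivatives. In a local parametrization, $x(t)-x(t')=J(t,t')(t-t')$, where $J$ is smooth and injective near the diagonal. Fourier inversion in $(t-t')/h$ shows that $\mathbf T_h$ is a semiclassical pseudodifferential operator of order $-\infty$. Its principal symbol at $\xi\in T_xX$ is

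$$\int_{T_xX}k(v)e^{-i\xi\cdot v}dv=(2\pi)^{d-N}\int_{(T_xX)^\perp}\widehat k(\xi+\xi')\,d\xi',$$

which is positive for $|\xi|<1$.

Choose $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[0,a^{-2}]$. Then $\chi(h^2\Delta)$ is a semiclassical pseudodifferential operator microsupported in a compact subset of $\{|\xi|<1\}$ [16, Chapter 14]. There $\mathbf T_h$ is elliptic. The elliptic parametrix construction [6, Appendix E] gives operators $\mathbf Q_h$, uniformly bounded on $L^2(X)$, such that

$$\mathbf T_h\mathbf Q_h=\chi(h^2\Delta)+O(h^\infty)_{L^2\to C^0}.$$

Since $\chi(h^2\Delta)f=f$, we may take $G=\mathbf K_h\mathbf Q_hf$. □

### 4.3 Proof of Theorem 3

We identify functions on $X$ and on $X_0$ through the isometry $\Phi$, and write $I=|\operatorname{Im}\Phi|$ on $D$.

(a) By (5), $f$ is bounded on $D$. Apply Proposition 9 with $B=0$ and arbitrary $b>0$.

(b) Let $B_0=\nu-\nu^{1/3}-1$, so that $B_0\ge\nu/2$. By Lemma 8,

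$$\nu\rho-B_0I\le2\nu^{1/3}\rho-\tfrac c2\nu\rho^3\le C.$$

Hence $|f|\le C\nu^{A_0}e^{B_0I}$ by (5). Apply Proposition 9 with $B_0$ and $b=1$.

(c) Put $a=(1+\eta)^{1/3}$, $B_1=B/a^2$ and $B_2=B/a$. Then $B_1\ge a\nu$. Let $G\in\mathcal H_{B_1}$ be given by Lemma 10. (If $B_1<1$, then $B$ is bounded and we take $G=0$.) Set $g=f-G\circ\Phi$ on $D$. By (1), (5) and Lemma 8, for some fixed $A_1$,

$$|g|\le CB^{A_1}e^{B_1I}\ \text{ on }D,\qquad|g|\le C_mB^{-m}\ \text{ on }X_0.\tag{8}$$

We claim that, for every $m$,

$$|g|\le C_mB^{-m}e^{B_2I}\quad\text{on }D.\tag{9}$$

Fix $\rho_1>0$ such that $\{\rho\le2\rho_1\}$ is a compact subset of $D$. On this set $I\le L\rho$ for some $L\ge1$. Where $\rho\ge\rho_1$ we have $I\ge\rho_1$, and (9) follows from (8) because $B_2-B_1$ is a fixed positive multiple of $B$.

Now let $\zeta=\gamma(i\rho)$ with $0<\rho<\rho_1$, where $\gamma$ is a unit-speed geodesic. Apply the three-lines theorem to $g\circ\gamma$ on $0\le\operatorname{Im}t\le2\rho$. By (8), for every $m$,

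$$|g(\zeta)|\le C_mB^{-m}e^{LB_1\rho}\le C_mB^{-m}e^{LB_1I(\zeta)}.$$

Choose $\theta\in(0,1)$ with $\theta L+1-\theta\le a$. Take the geometric mean of this bound and the first bound in (8), with weights $\theta$ and $1-\theta$. Since $m$ is arbitrary, (9) follows.

Apply Proposition 9 with band $B_2$ and $b=1-1/a\le B-B_2$. It gives $F'\in\mathcal H_B$ with $F'\circ\Phi=g$ on $X_0$ and

$$\|F'\|\le CB^N\sup_D|g|e^{-B_2I}\le C_mB^{-m}\quad\text{for every }m.$$

The function $F=G+F'$ equals $f$ on $X$. It satisfies both estimates of (c), by Lemma 10 and because $T\le B$. □

## 5 Lower bounds

Lemma 2 shows that the energy in Theorem 3(c) has the best possible order. We now examine the band, the regularity and the need for bending.

### 5.1 The band

The next proposition refines the restriction estimate [4, Proposition 9]. It shows that the exponent $1/3$ in Theorem 3(b) cannot be increased for any smooth embedding, even if a fixed relative error less than $1$ is allowed on $X$.

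**Proposition 11.** *Let $X\subset\mathbb R^N$ be a closed smooth submanifold, and let $0<\varepsilon<2/3$. If $0<B\le\nu_j-\nu_j^{1/3+\varepsilon}$ and $F\in\mathcal H_B$, then for every $m$,*

$$|\langle F,\phi_j\rangle_X|\le C_m\nu_j^{-m}\|F\|,$$

*where $C_m$ depends only on $X$, $\varepsilon$ and $m$. In particular, $\mathcal E_B(\phi_j)\ge C_m^{-2}\nu_j^{2m}$.*

**PROOF.** Write $\nu=\nu_j$, fix $|\xi|\le B$, and let $\xi_T(x)$ be the tangential part of $\xi$ at $x\in X$. For a smooth function $u$ on $X$,

$$e^{-i\xi\cdot x}(\nu^2-\Delta)(e^{i\xi\cdot x}u)=pu+Lu,$$

where

$$p=\nu^2-|\xi_T|^2,\qquad L=2i\xi_T\cdot\nabla+i\operatorname{div}\xi_T-\Delta.$$

Hence $\int_Xe^{i\xi\cdot x}(pu+Lu)\phi_j=0$. If we define $u_0=1$ and $u_{k+1}=-L(u_k/p)$, the integral $\int_Xe^{i\xi\cdot x}u_k\phi_j$ is therefore independent of $k$.

Let $\mu=\nu^{1/3-\varepsilon/2}\ge1$. Then $p\ge\nu^2-B^2\ge\nu^2/\mu^2$. All derivatives of $p$ are $O(\nu^2)$, and since $p\ge0$, Taylor's formula gives $|\nabla p|\le C\nu\sqrt p$. It follows that

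$$|\nabla^lp|\le C_l\,p\mu^l,\qquad|\nabla^l(1/p)|\le C_l\,\mu^{l+2}\nu^{-2}.$$

By induction,

$$|\nabla^lu_k|\le C_{k,l}(\mu^3/\nu)^k\mu^l=C_{k,l}\,\nu^{-3\varepsilon k/2}\mu^l.$$

Thus $\int_Xe^{i\xi\cdot x}\phi_j=O(\nu^{-m})$ for every $m$, uniformly for $|\xi|\le B$. Fourier inversion and the Cauchy–Schwarz inequality finish the proof. □

### 5.2 The regularity

A single point of non-analyticity costs at least a full power of $B$ in the energy.

**Proposition 12.** *Let $X\subset\mathbb R^N$ be a closed smooth submanifold that is not real analytic near a point $x$. Let $f$ be continuous on $X$, with $f(x)\ne0$. Then there is $c>0$ such that*

$$\mathcal E_B(f)\ge cB^{d+1-N}\qquad(B\ge1).$$

**PROOF.** Let $V\supset X$ be the common zero set in $\mathbb R^N$ of all entire functions vanishing on $X$. It is a real-analytic set. By a theorem of Malgrange [11, Chapter VI, Proposition 3.11], a germ of a smooth $d$-dimensional submanifold that is contained in a $d$-dimensional real-analytic germ is analytic. So $V$ has dimension greater than $d$ at $x$.

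We may assume that $f$ has an entire extension $F_0$, since otherwise the energy is infinite. Near $x$, choose a compact piece $Y\subset V$ of a $(d+1)$-dimensional submanifold, of positive volume, on which $|F_0|\ge|f(x)|/2$. Every extension $F\in\mathcal H_B$ agrees with $F_0$ on $V$. By Lemma 2,

$$0<\int_Y|F_0|^2\le CB^{N-d-1}\|F\|^2.\qquad\square$$

For some smooth metrics, even the qualitative property (a) fails in every ambient dimension.

**Proposition 13.** *Give $(\mathbb R/2\pi\mathbb Z)^2$ the metric $dt^2+w(t)^2d\theta^2$, where $w$ is smooth, positive and nowhere analytic. Let $\Phi$ be any smooth map from this torus to $\mathbb R^N$. Let $u_0(t),\dots,u_N(t)$ be real eigenfunctions, independent of $\theta$, with distinct positive eigenvalues $\mu_0,\dots,\mu_N$. Then some $u_j$ is not of the form $F_j\circ\Phi$ with $F_j$ real analytic on $\mathbb R^N$.*

**PROOF.** Call an analytic submanifold $M$ a *carrier* of a smooth curve if it contains a subarc and has the least dimension among such submanifolds. We always shrink the curve to a subarc in $M$.

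An analytic function on a connected chart of a carrier that vanishes on a subarc must vanish identically. Otherwise, take a derivative of lowest order that does not vanish identically on the subarc. Then some derivative of order one less vanishes on the subarc and has nonzero gradient at one of its points. Its zero set contradicts minimality.

Suppose that $u_j(t)=F_j(\Phi(t,0))$ for all $j$, where we may take $F_j$ real. Restrict $(F_0,\dots,F_N)$ to a carrier of $t\mapsto\Phi(t,0)$. By the preceding paragraph, its rank is maximal, hence locally constant, at some point of the arc. A subarc of $(u_0,\dots,u_N)$ therefore lies in an analytic submanifold of dimension at most $N$. So a carrier $M$ of the curve

$$z(t)=(u_j(t),u_j'(t))_{j=0}^N\in\mathbb R^{2N+2}$$

has positive codimension. We show that this is impossible.

With $q=w'/w$, the eigenvalue equations read $z'=(\mathbf A+q\mathbf H)z$. Here $\mathbf A$ and $\mathbf H$ are block diagonal, with blocks $E-\mu_jE^T$ and $H$, where

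$$E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad H=\begin{pmatrix}0&0\\0&-1\end{pmatrix}.$$

Let $G$ be one of the local analytic defining functions of $M$. Along the arc,

$$dG(\mathbf Az)+q\,dG(\mathbf Hz)=0.$$

If $dG(\mathbf Hz)\ne0$ at some point, then $q$ is locally an analytic function of $z$. In that case $z$ solves an analytic autonomous equation, so $z$, $q$ and $w$ are analytic on an interval, contrary to the hypothesis. Hence $dG(\mathbf Hz)$ and $dG(\mathbf Az)$ vanish on the arc, and therefore locally on $M$. All linear vector fields in the Lie algebra generated by $\mathbf A$ and $\mathbf H$ are thus tangent to $M$.

The blocks of $[\mathbf H,\mathbf A]$ are $E+\mu_jE^T$, so this algebra contains $(E)_j$ and $(\mu_jE^T)_j$. Repeated brackets give $(\mu_j^kE)_j$ for all $k\ge0$. As the $\mu_j$ are distinct, the algebra contains $E$ in each block separately. Two more brackets with $(\mu_jE^T)_j$ give all of $\mathfrak{sl}_2(\mathbb R)$ in each block. Since no pair $(u_j,u_j')$ vanishes, these fields span $\mathbb R^{2N+2}$ at $z(t)$, a contradiction. □

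### 5.3 The need for bending

**Proposition 14.** *On the ellipse $(a\cos\theta,b\sin\theta)$, $a>b>0$, no nonconstant eigenfunction is the restriction of an entire function on $\mathbb C^2$.*

**PROOF.** The arc length is $s(\theta)=\int_0^\theta\sqrt Q$, where $Q=a^2\sin^2\theta+b^2\cos^2\theta$. On the imaginary axis, $Q$ has two simple zeros $\pm i\theta_0$ and is positive between them. Thus $s(\pm i\theta_0)=\pm i\sigma$ with $\sigma>0$.

A nonconstant eigenfunction has the form $u(s)=c_1e^{i\nu s}+c_2e^{-i\nu s}$ with $\nu>0$. If it is the restriction of an entire function, then $u(s(\theta))$ is entire in $\theta$, and so is its derivative $u'(s(\theta))\sqrt{Q(\theta)}$. A holomorphic function cannot vanish to order $1/2$, so $u'(i\sigma)=u'(-i\sigma)=0$. These two equations force $c_1=c_2=0$. □

## 6 Conclusion

For a closed analytic manifold, an arbitrarily small isometric bending in higher dimension removes both the error and the geometric factor in the band from the extension estimate of [4]. The order of the energy and the exponent $1/3$ are optimal, and exact extension with optimal energy requires analyticity.

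We make no claim that the dimension $14n$ is minimal, nor that the constants stay bounded as the bending tends to zero. Which hypersurfaces have property (a) is a question we leave open.

## A The $L^2$ extension theorem

We use the following special case of [5, Theorem 2.8].

**Theorem 15.** *Let $Z$ be $\mathbb C^m$ or $\mathbb C^m/2\pi R\,\mathbb Z^m$, with the flat metric. Let $Y$ be a complex submanifold of codimension $r\ge1$ that is closed in $Z$. Assume that:*

- *$s$ is a holomorphic map near $Y$, with zero set $Y$, and $|ds(v)|\ge\kappa|v|$ for $v$ normal to $Y$, where $\kappa>0$ is continuous on $Y$;*
- *$\Theta\le0$ is smooth on $Z\setminus Y$, and $\Theta-r\log|s|^2$ is smooth near $Y$ and vanishes on $Y$;*
- *$\omega$ is smooth, and $\omega+a\Theta$ is plurisubharmonic for $1\le a\le2$.*

*Then every holomorphic function $g$ on $Y$ for which the right-hand side below is finite has a holomorphic extension $H$ to $Z$ with*

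$$\int_Z|H|^2e^{-\omega}\le C\int_Y|g|^2\kappa^{-2r}e^{-\omega},$$

*where $C$ depends only on the dimensions.*

To deduce this from [5], note that $Z$ is Stein and its canonical bundle is trivial and flat. Take the trivial line bundle with metric $e^{-\omega}$, and take $\psi=\Theta$ and $\delta=1$ in the notation of that paper. The singularities of $\Theta$ are neat analytic and log canonical along $Y$. The left-hand side in [5] carries the additional factor $e^{-\Theta}/(1+\Theta^2)$, which is at least $1$. The measure on $Y$ used there is a constant times the volume measure divided by the determinant of the Hermitian form $|ds|^2$ on the normal space. This determinant is at least $\kappa^{2r}$.
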